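# The Token Complexity of In-context Example Selection for Submodular and Weakly Submodular Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Choosing $k$ in-context examples out of $n$ candidates requires trial prompts, which are billed by length. We determine the worst-case selection quality that a budget can buy, up to a factor polylogarithmic in $k$. The result holds for exact evaluations of prompts with at most $k$ examples, under every convex nondecreasing price of prompt length, with or without prefix caching. It covers nonnegative utilities that are submodular up to a constant factor, whether or not they are monotone. At a fixed price per token, an expected $\alpha$ fraction of the optimum costs $\tilde\Theta(\alpha n+\alpha^3nk+\alpha^2n^{2/3}k^{4/3})$, for $\alpha$ between $k/n$ and $1$ up to polylogarithmic factors. A constant fraction costs $\tilde\Omega(nk)$ once $n/k$ is at least polylogarithmic in $k$. This is about $k$ times what known query lower bounds imply. The matching algorithm ranks candidates after conditioning on a prefix of randomly sampled pivotal examples.**

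***Index Terms*—In-context example selection, Token complexity, Submodular maximization, Shapley value**

## I. Introduction

The accuracy of a large language model (LLM) depends on the examples in its prompt. Finding good examples means paying for trial prompts, so a user needs to know how much quality a given amount of money can secure.

**Budgeted example selection.** Liang et al. [1] formalize this problem for data wrangling. Given $n$ candidates and a validation score $U$, one seeks at most $k$ examples that maximize $U$ within a budget $B$. They deliberately count tokens instead of calls. Their method estimates a *constrained Shapley value* (CSV), the average marginal contribution to coalitions of fewer than $k$ examples, and returns the top $k$ candidates. They leave the quality of the returned set as an open question, particularly for non-concave utilities.

**Limitations of existing solutions.** Accurate values do not imply a good selection, even when $U$ is submodular (concave). Redundancy is a known obstacle [2]–[4].

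*Example 1: Let $n>2k^2$, and take disjoint $k$-sets $E,E'$. Put $U(S)=2\cdot\mathbf 1[S\cap E\ne\emptyset]+|S\cap E'|$. The exact top-$k$ CSV set is $E$, with utility $2$. The optimum is at least $k$.*

Submodular optimization does guarantee quality, but it counts calls. A constant ratio can be reached with $O(n)$ calls [5], [6], and $\tilde\Omega(n)$ calls are necessary [7]. Measured in tokens, with one example as the unit, this leaves a gap between $n$ and $nk$. For a smaller ratio $\alpha$, running these algorithms on a random $\alpha$ fraction of the candidates costs about $\alpha n+\alpha^2nk$ tokens.

**Challenges.** Two difficulties stand in the way of a tight answer.

(i) *Interference.* One prompt can test many candidates at once. However, their fluctuations can mask a good candidate, and these fluctuations depend on the rest of the prompt.

(ii) *Mixed lengths.* A lower bound must cover algorithms that use many cheap prompts to steer a few expensive ones, and that subtract exact answers to cancel interference.

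**Contributions.**

(i) We characterize the optimal approximation ratio, up to polylogarithmic factors in $k$, for all $n,k,B$ and all convex nondecreasing prices, with or without caching (Theorem 1).

(ii) We give an algorithm attaining this ratio for the nonnegative utilities of Definition 1. These allow harmful examples and bounded complementarity.

(iii) We prove the matching lower bound using monotone submodular utilities. Non-monotonicity and bounded complementarity therefore change the optimal ratio by at most a polylogarithmic factor.

## II. Preliminaries

Let $D$ be a set of $n$ candidates of equal length, and let $1\le k\le n$. As in [1], the utility $U:2^D\to[0,\infty)$ depends only on the set of examples. Write $U(i\mid S)=U(S\cup\{i\})-U(S)$ and $x^\pm=\max\{\pm x,0\}$. Let $\mathrm{OPT}_r(P)$ be the largest utility of a subset of $P$ of size at most $r$, and let $\mathrm{OPT}=\mathrm{OPT}_k(D)$. A tilde hides powers of $\log 2k$.

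**Definition 1.** *For $\gamma\in(0,1]$, the utility $U$ is $\gamma$-submodular if, whenever $S\subseteq S'$ and $i\notin S'$,*
$$U(i\mid S)^+\ge\gamma\,U(i\mid S')^+,\qquad U(i\mid S')^-\ge\gamma\,U(i\mid S)^-.\tag{1}$$

For $\gamma=1$ this is submodularity. For monotone $U$ it is the bounded complementarity of [8]. The first inequality also holds, trivially, for $i\in S'$. Some assumption is needed, since a utility supported on one hidden $k$-set forces exhaustive search.

**Definition 2.** *A call submits a list of at most $k$ distinct examples and returns its exact utility. Its fresh examples are those after the longest prefix shared with an earlier call. A call of length $s$ with $f$ fresh examples costs $c(s)+\sigma f$. Here $\sigma\ge0$, and $c:\{0,\dots,k\}\to[0,\infty)$ is convex and nondecreasing.*

Billing without caching has $\sigma=0$. Billing cached tokens at a fraction $\delta$ of the full price, as in [9], has $c(s)=\delta s$ and $\sigma=1-\delta$. The size of the validation set only rescales $B$.

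### A. Problem Statement

**Problem 1.** *Determine the supremum $\alpha^*$ of all $\alpha$ for which some randomized algorithm never spends more than $B$ and returns a set $S$ with $|S|\le k$ and $\mathbb E\,U(S)\ge\alpha\,\mathrm{OPT}$, for every $\gamma$-submodular $U$. The parameter $\gamma$ is known to the algorithm.*

### B. The Optimal Ratio

Let $T(s)=B/c(s)$, with $B/0=\infty$. Define
$$\rho(s,T)=\min\left\{\frac sk,\ \frac{sT}n,\ \Big(\frac{sT\min\{s,T\}}{nk^2}\Big)^{1/3}\right\},\qquad \rho^*=\max_{1\le s\le k}\rho(s,T(s)),$$
$$\Phi=\frac kn+\min\Big\{\rho^*,\ \frac B{\sigma n}\Big\}.$$

**Theorem 1.** *For all $n,k$, all $B>0$, and all prices in Definition 2,*
$$\Omega_\gamma\Big(\frac{\Phi}{\log 2k}\Big)\ \le\ \alpha^*\ \le\ O\big(\Phi\log^3 2k\big).$$
*The right inequality holds even for monotone submodular utilities with $U(\emptyset)=0$.*

TABLE I: Least budget for ratio $\alpha$, up to polylogarithmic factors in $k$. Here $\gamma$ is fixed and $C(k/n)\log^32k\le\alpha\le1/(C\log2k)$ for a large constant $C$.

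| Billing | Budget |
|---|---|
| Per token, $c(s)=s$ | $\alpha n+\alpha^3nk+\alpha^2n^{2/3}k^{4/3}$ |
| Cached tokens at price $\delta\in[0,1]$ | $\alpha n+\delta\,(\alpha^3nk+\alpha^2n^{2/3}k^{4/3})$ |
| Quadratic attention, $c(s)=s^2$ | $\alpha n+\alpha^3nk^2$ |
| Flat fee, $c(s)=1$ | $\alpha n/k+\alpha^3n+\sqrt{\alpha^3nk}$ |

The rows follow by solving $\min\{\rho^*,B/(\sigma n)\}\ge\alpha$ for $B$. Up to constants, suitable lengths are $\min\{k,\sqrt B\}$, $\min\{k,\sqrt{B/\delta}\}$, $\lceil\alpha k\rceil$ and $k$, respectively. For instance, if $n\ge k^2$, a token budget equal to the length of the candidate list buys the ratio $\tilde\Theta(k^{-1/3})$.

**Corollary 1.** *For each constant $\alpha>0$ there is a constant $C$ with the following property. If $n\ge Ck\log^32k$, then ratio $\alpha$ for monotone submodular utilities requires $\Omega(nk/\log^92k)$ tokens. This remains true if the first $s_0=k/(C\log^32k)$ examples of every prompt are free.*

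*Proof.* For $c(s)=(s-s_0)^+$ we have $\rho^*\le\max\{2s_0/k,(2B/(nk))^{1/3}\}$. Apply Theorem 1. □

### C. Basic Solution Steps

**Step 1.** Restrict attention to a random pool of candidates.

**Step 2.** Build a common prefix, called the *anchor*, after which random blocks of examples have nearly equal utility.

**Step 3.** Append random blocks to the anchor, and shortlist the candidates whose presence tends to raise the utility.

**Step 4.** Run a randomized threshold rule on the shortlist.

## III. Anchored Selection

Implicit constants in this section depend only on $\gamma$. A *draw* from a set is an independent uniform sample from it.

### A. Basic Estimates

For an ordered set $O$ and $o\in O$, let $w_o=U(o\mid O_{<o})^+$, where $O_{<o}$ is the set of predecessors of $o$. Write $w(O')=\sum_{o\in O'}w_o$.

**Proposition 1.** *Let $U$ be $\gamma$-submodular.*

*(a) For every $X$, $\sum_iU(i\mid X)^-\le U(X)/\gamma$.*

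*(b) Let a set grow in stages. Each stage makes a prescribed number of draws from an $N$-element pool and adds at most one of them. Suppose there are at most $\gamma N/2$ draws in total. If $X$ and $X'$ are the sets at an earlier and a later stage, then $\mathbb E\,U(O\cup X')\ge\frac12\mathbb E\,U(O\cup X)$ for every fixed $O$.*

*(c) If $O'\subseteq\{o:w_o>0\}$, then $U(O')\ge U(\emptyset)+\gamma w(O')$.*

*(d) For every $X$, $\sum_{o\in O}\min\{w_o,U(o\mid X)^+\}\ge\gamma\,(U(O\cup X)-U(X))$.*

*Proof.* (a) Add to $X$, one at a time, all $i$ with $U(i\mid X)<0$. By (1), each lowers the value by at least $\gamma U(i\mid X)^-$. The final value is nonnegative.

(b) By (a), a stage with $g$ draws retains at least a fraction $1-g/(\gamma N)$ of the value in conditional expectation. These fractions multiply to at least $1/2$.

(c) Add $O'$ in order and use (1).

(d) Add $O$ to $X$ in order. By (1), the marginal of $o$ is at most $\min\{w_o,U(o\mid X)^+\}/\gamma$. □

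By (c), a set $O$ attaining $V=\mathrm{OPT}_r(P)$ satisfies $w(O)\le V/\gamma$.

**Proposition 2.** *(a) Ratio $\Omega(k/n)$ is attainable without any call.*

*(b) If $|H|\ge2/\gamma$ and $1\le r\le k$, then expected utility $\Omega(\mathrm{OPT}_r(H))$ is attainable with $O(|H|\log2r)$ calls. Each call has length at most $r$ and at most one fresh example.*

*Proof.* (a) If $k\ge2/\gamma$, return $t=\lfloor\gamma k/2\rfloor$ draws from $D$. Let $u$ be their expected utility, and let $O$ be optimal. By Proposition 1(a), (b) and (d), each draw has expected marginal at least $[\gamma(\mathrm{OPT}/2-2u)-2u/\gamma]/n$. Hence $3u\ge t\gamma\,\mathrm{OPT}/(2n)$.

If $k<2/\gamma$, return $\emptyset$ or one draw, with equal probability. Proposition 1(d) with $X=\emptyset$ gives expected utility at least $\gamma\,\mathrm{OPT}/(2n)$.

(b) Let $O$ attain $V=\mathrm{OPT}_r(H)$, and assume $V>0$. Calling $\emptyset$ and all singletons determines $V$ within a factor $1+r/\gamma$. We can therefore try $O(\log2r)$ thresholds $\theta$, one of which satisfies $\gamma V/16\le r\theta\le\gamma V/8$.

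For each threshold, start with $S=\emptyset$ and make $\lfloor\gamma|H|/2\rfloor$ draws from $H$. Add a draw if $|S|<r$ and its marginal is at least $\theta$.

Let $u$ be the expected final value for the correct threshold. The value never decreases, and $\Pr(|S|=r)\le16u/(\gamma V)$. Proposition 1(b) and (d), together with $w(O)\le V/\gamma$, show that each draw gains at least
$$\frac1{|H|}\Big(\gamma(V/2-u)-r\theta-\frac{16u}{\gamma^2}\Big)$$
in expectation. Summing over the draws gives $u=\Omega(V)$. □

### B. The Algorithm

**Proposition 3.** *Let $1\le s\le k$, $T\ge1$ and $16k/(\gamma n)\le\rho\le\rho(s,T)$. Algorithm 1 has ratio $\Omega(\rho)$. It makes $O(T\log2k)$ calls of length at most $s$, with $O(\rho n\log2k)$ fresh examples in total.*

Set $K=\lceil256/\gamma^2\rceil$, $\eta=\gamma/(4K+16)$, and
$$N=\lfloor\rho n/2\rfloor,\quad r=\lceil\rho k\rceil,\quad g=\lfloor\eta N/T\rfloor,\quad h=\lceil s/4\rceil,\quad m=\lceil\min\{s,T\}/4\rceil .$$
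In Lines 3–6 all draws are from the pool $P$, and a *block* is a sequence of $g$ draws. New examples are appended to the prompt, with repeats omitted.

**Algorithm 1** Anchored Selection

1. Choose a uniformly random $N$-element pool $P\subseteq D$.
2. If $N\le T/\eta$, set $H=P$ and go to Line 8.
3. Let $X_0$ consist of $h$ draws, and call it.
4. For $t=1,\dots,m$:
   - Draw a block $e_1,\dots,e_g$. Write $y_j=U(X_{t-1}\cup\{e_1,\dots,e_j\})-U(X_{t-1})$, and evaluate $y_g$.
   - If $y_g\le0$, set $X_t=X_{t-1}$.
   - Otherwise choose $u$ uniformly in $(0,y_g]$. Find by bisection an index $j$ with $y_{j-1}<u\le y_j$. Set $X_t=X_{t-1}\cup\{e_j\}$, and call it.
5. Choose $J$ uniformly in $\{0,\dots,m-1\}$. Starting from $C_0=X_J$, append new blocks to obtain $C_1,\dots,C_{K+1}$, and call $C_{K+1}$. Choose the anchor $C$ uniformly among $C_1,\dots,C_K$.
6. Estimate the score $\varphi(i)$ defined below for every $i\in P$.
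7. Let $H$ contain the $\min\{N,\lceil17N/g\rceil\}$ candidates with the highest estimates.
8. Run Proposition 2(b) on $H$. Return the best set called at any point.

We call the example $e_j$ in Line 4 the *pivot*. For monotone $U$, a member of a given block becomes the pivot with probability proportional to its Shapley value in that block, conditional on $X_{t-1}$.

**The score.** A trial makes two calls. Each appends $g+1$ new draws to $C$. Let $G=1$ if the first call has strictly larger utility, and $G=0$ otherwise. Conditional on $C$, define
$$\varphi(i)=\mathbb E[G\mid\text{the last draw of the first call is }i]-\mathbb E\,G.$$
If $i$ occurs $n_i$ times among the first call's draws, then $G\cdot(Nn_i/(g+1)-1)$ is an unbiased estimate of $\varphi(i)$, with second moment at most $N/g$. Every trial thus serves all candidates, as with the activated contribution of [1].

Line 6 takes the median of $O(\log2k)$ means of $O(N/g)$ trials each. By the Chebyshev and Hoeffding inequalities, each estimate is within $1/20$ of $\varphi(i)$ except with probability $1/(8k)$.

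### C. Algorithm Analysis

**Parameters and cost.** The hypotheses of Proposition 3 give
$$4k/\gamma\le N\le sT,\qquad r\le s,\qquad Nr^2\le2sT\min\{s,T\}.$$
For the last inequality, use $N\le sT$ if $r=1$, and $r\le2\rho k$ otherwise. Since $N\ge2s$, it follows that $r\le T$.

If Line 2 applies, the cost bounds follow from Proposition 2(b). Otherwise $1\le g\le\eta s$ and $N/g=O(T)$. The choice of $\eta$ then gives
$$h+m+(K+1)g+1\le s,\qquad h+(m+K+1)g\le\gamma N/2.\tag2$$
We also have
$$r=O(h),\qquad gr=O(N),\qquad gr^2=O(hm).\tag3$$
By (2), all calls have length at most $s$, and Proposition 1(b) applies to Lines 3–5. There are $O(T\log2k)$ calls. Each call after $X_0$ has $O(g)$ fresh examples, so there are $O(N\log2k)$ fresh examples in total.

**The pool.** Let $O$ be optimal in $D$. Let $O'$ consist of the first $r$ members of $\{o:w_o>0\}\cap P$, or all of them if there are fewer. Given $o\in P$, the expected number of its predecessors in $P$ is at most $kN/n\le r/2$. Thus each $o$ with $w_o>0$ lies in $O'$ with probability at least $N/(2n)\ge\rho/8$. Since $w(O)\ge\mathrm{OPT}-U(\emptyset)$, Proposition 1(c) gives
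$$\mathbb E\,\mathrm{OPT}_r(P)\ge\gamma\rho\,\mathrm{OPT}/8.\tag4$$

Now fix $P$, and let $O$ attain $V=\mathrm{OPT}_r(P)>0$. It suffices to show that the expected output value is $\Omega(V)$. This is immediate if Line 2 applies. Otherwise, we may assume that the expected output value is at most $\varepsilon V$, for a small $\varepsilon=\varepsilon(\gamma)$ chosen below. Implicit constants do not depend on $\varepsilon$. Put
$$\tau=\gamma^2V/(32r).$$

Both $X_m$ and $C_{K+1}$ are called, so each has expected utility at most $\varepsilon V$. By Proposition 1(b), applied conditionally on $J$, the partial prefixes of $X_0$ and the sets between $C_0$ and $C_{K+1}$ have expected utility at most $2\varepsilon V$. The same holds for $C$ followed by part of a new block, which is distributed as one of these sets with a random index.

Let $X$ be any of these sets after $X_0$, and let $e$ be a new draw. Then
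$$\mathbb E\,U(e\mid X)^-=O(\varepsilon V/N),\qquad \mathbb E\,U(e\mid X)^+=O(\varepsilon V/h).\tag5$$
The first bound is Proposition 1(a). For the second, sum the marginals of the draws forming $X_0$ to obtain
$$2\varepsilon V\ge h\gamma\,\mathbb E\,U(e\mid X_0)^+-2h\varepsilon V/(\gamma N),$$
and then apply (1).

**Proposition 4.** *(Effect of the Anchor) Under the preceding assumption, let $A,A'$ be new blocks and $e'$ a new draw. Let $\beta(C)$ be the conditional probability, given $C$, that*
$$|U(C\cup A)-U(C\cup A')|\ge2\tau\quad\text{or}\quad U(e'\mid C\cup A')\ge\tau .$$
*Then $\mathbb E\,\beta(C)=O(\varepsilon)$.*

*Proof. Large fluctuations give a valuable pivot.* Consider round $J+1$ of Line 4. Write $x_j=y_j-y_{j-1}$, $p=\sum_jx_j^+$ and $q=\sum_jx_j^-$. Let $\Delta$ be the expected gain of this round, given $X_J$ and the block.

Take any $u$ with $y_{j-1}+q<u\le y_j-q$. All partial sums before index $j$ are below $u$, and all from index $j$ onward are at least $u$. So $u\in(0,y_g]$, and bisection must return $j$. Adding $e_j$ then gains at least $\gamma x_j$. As $y_g\le p$, we obtain $p\Delta\ge\gamma\sum_jx_j^+(x_j-2q)^+$. This also holds when $y_g\le0$, since then $x_j\le q$ for all $j$. Consequently,
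$$\sum_j(x_j^+)^2\le p\,(\Delta/\gamma+2q).\tag6$$

*The average pivot has little value.* The gains telescope, so $\mathbb E\Delta\le\varepsilon V/m$. The pair consisting of $X_J$ and this round's block has the same law as $C_0$ and the first block of Line 5. Hence (5) gives $\mathbb Eq=O(\varepsilon gV/N)$ and $\Pr(p>gV/h)=O(\varepsilon)$.

Let $Q=\sum_j\min\{x_j^+/\tau,1\}^2$. Using (6), $mg\le N$ and (3),
$$\mathbb E\min\{Q,1\}\le O(\varepsilon)+O\Big(\frac{\varepsilon gV^2}{hm\tau^2}\Big)=O(\varepsilon).\tag7$$

*Passing to the anchor.* By equality in law, we may now read $Q$ as a function of the first block of Line 5. Define
$$v(X)=\mathbb E_e\min\{U(e\mid X)^+/\tau,1\}^2,\qquad \tilde Q=\sum_{j=1}^g v(C_0\cup\{e_1,\dots,e_{j-1}\}).$$
Stop both sums when the partial sum of $Q$ first reaches $1$. The stopped sums have equal expectation, and the stopped $Q$ is at most $2\min\{Q,1\}$. If $Q<1$, no stopping occurs. Therefore $\mathbb E\min\{\tilde Q,1\}\le3\,\mathbb E\min\{Q,1\}$. Since $C\supseteq C_1$, (1) gives $\tilde Q\ge\gamma^2g\,v(C)$. Thus
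$$\mathbb E\min\{g\,v(C),1\}=O(\varepsilon).\tag8$$

*Concentration.* Condition on $C$. Let $Z$ be $U(C\cup A)$ minus its median, clipped to $[-\tau,\tau]$. The Efron–Stein inequality [10, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ whenever $Z_j$ does not depend on the $j$th independent input.

Obtain $Z_j$ by deleting draw $j$. If $x$ is the marginal of that draw given $C$ and the other draws, then
$$(Z-Z_j)^2\le4\tau^2\min\{x^+/\tau,1\}^2+2\tau x^-.$$
Comparing $Z$ with an independent copy shows that $\operatorname{Var}Z\ge\tau^2\Pr(|Z|=\tau)/4$. Hence
$$\Pr(|Z|=\tau\mid C)\le16g\,v(C)/\gamma^2+8g\,\mathbb E[x^-\mid C]/\tau .$$
Truncate the right side at $1$ and take expectations. By (8), (5) and (3), the result is $O(\varepsilon)$. Applying this to both $A$ and $A'$ bounds the first event in the statement. By Markov's inequality and (5), the second has probability $O(\varepsilon r/h)=O(\varepsilon)$. □

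*Proof of Proposition 3.* Call $o\in O$ *good* if
$$w_o>0,\qquad\beta(C)\le1/8,\qquad\Pr\big(U(o\mid C\cup A)<4\tau\ \big|\ C\big)\le1/8 .$$
A trial whose first call ends with a good $o$ has $G=1$ with probability at least $3/4$. As $\mathbb EG\le1/2$, good examples satisfy $\varphi(o)\ge1/4$.

We next show that good examples carry much of the weight. Proposition 1(b) gives $\mathbb E\,U(O\cup C)\ge V/2$. For $\varepsilon\le1/8$, Proposition 1(d) yields
$$\mathbb E\sum_ow_o\mathbf 1[U(o\mid C)\ge4\tau/\gamma]\ \ge\ \gamma V/4-4r\tau/\gamma\ =\ \gamma V/8.$$
By (1), a marginal that has fallen below $4\tau$ never returns to $4\tau/\gamma$. So for each $o$, at most one index $j$ satisfies both $U(o\mid C_j)\ge4\tau/\gamma$ and $U(o\mid C_{j+1})<4\tau$. It follows that, with probability at most $8/K$, we have $U(o\mid C)\ge4\tau/\gamma$ while the third condition for goodness fails. By Proposition 4, for small enough $\varepsilon$,
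$$\mathbb E\,w(\text{good})\ge\frac{\gamma V}8-\frac V\gamma\Big(\frac8K+O(\varepsilon)\Big)\ge\frac{\gamma V}{16}.$$

Finally, few candidates have a high score. The variables $\varphi(e_1),\dots,\varphi(e_{g+1})$ are mutually orthogonal projections of $G-\mathbb EG$. Bessel's inequality gives $\frac{g+1}N\sum_i\varphi(i)^2\le\frac14$. Thus at most $16N/g$ candidates have score at least $1/8$.

Given $C$, with probability at least $3/4$ all of $O$ is estimated within $1/20$ and at most $N/k\le N/g$ candidates are not. In that event, all good examples have estimates at least $1/5$, and at most $17N/g$ candidates do. So $H$ contains every good example.

By Proposition 1(c), $\mathbb E\,\mathrm{OPT}_r(H)=\Omega(V)$. Also $|H|\ge2/\gamma$ by (2). Proposition 2(b) and (4) complete the proof. □

*Proof of the left inequality in Theorem 1.* Let $s$ attain $\rho^*$, and let $\lambda$ be a large constant multiple of $\log2k$. Put
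$$T=\min\{T(s),nk^2\}/\lambda,\qquad \rho=\min\{\rho^*,B/(\sigma n)\}/\lambda .$$
Then $\rho\le\rho(s,T)$. If $\rho<16k/(\gamma n)$, then $\Phi=O(\lambda k/n)$ and Proposition 2(a) suffices. Otherwise $T\ge\rho n/s\ge1$, and Proposition 3 gives ratio $\Omega(\rho)$ at cost at most $B$. □

## IV. Lower Bound

Notation introduced in this section is local to it, and implicit constants are absolute.

First let $U(S)=\mathbf 1[i^*\in S]$ for a uniformly random $i^*$. An algorithm whose calls contain at most $F$ distinct examples has expected utility at most $(F+k)/n$. Every example is fresh on its first appearance, so $\alpha^*\le k/n+B/(\sigma n)$.

It remains to take $\sigma=0$ and prove $\alpha^*=O(a\log^32k)$, where $a=k/n+\rho^*$. We will construct a random utility, so we may fix the algorithm's random choices. We may also assume that it never repeats a call and that it respects the budget and size limits on every sequence of answers.

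### A. What the Budget Allows

Write $\ell(t)=tT(t)$. A call of length $t$ uses a fraction $t/\ell(t)$ of the budget. Hence the calls whose lengths lie in a given range have total length at most the maximum of $\ell$ on that range. By the definition of $a$,
$$\ell(t)\le an\max\Big\{1,\frac{a^2k^2}{\min\{t,T(t)\}}\Big\}\qquad\text{for }t>ak.\tag9$$

If $a<1/k$, then $\ell(t)\le an$ for all $t\ge1$: use (9) when $T(t)\ge1$, and $k\le an$ otherwise. The single hidden example then gives $\alpha^*\le2a$. The case $a>1/8$ is trivial. So assume $1/k\le a\le1/8$.

Let $V$ be the power of two in $[2ak,4ak)$. The *levels* are the powers of two in $[V,k]$, and their number is $L\le\log_2k$. Let $m$ be the smallest level with $T(m)\le m$, or the top level if there is none. Levels $s\le m$ are *dense* and the others are *sparse*. Put $m_s=\min\{s,m\}$.

**Proposition 5.** *For each level $s$, the calls longer than $s/2$ have total length at most*
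$$\ell_s:=8an\max\{1,V^2/m_s\}.$$

*Proof.* It suffices to show that $\ell(t)\le4an\max\{1,V^2/\min\{t,m\}\}$ for $t>ak$. If $T(t)\ge m/8$, this follows from (9). If $T(t)<m/8$ and $m=V$, then $\ell(t)\le kV\le anV^2/m$.

In the remaining case, $T(t)<m/8$ and $m/2$ is a level with $T(m/2)>m/2$. Let $t'$ be the largest integer with $T(t')\ge m/4$. Then $m/2\le t'<t$, and $c(t'+1)>4B/m>2c(0)$. By convexity,
$$\frac{c(t)}t\ge\frac{c(t'+1)-c(0)}{t'+1}\ge\frac{c(t')}{4t'}.$$
Thus $\ell(t)\le4\ell(t')$. Applying (9) at $t'$ finishes the proof. □

### B. A Utility with Interference at Every Length

Give each example $i$ the following independent ingredients:

- a bit $o_i$, equal to $1$ with probability $k/n$, which marks $i$ as valuable;
- a fair bit $\xi_s(i)$ for each dense level $s$;
- nested bits $\xi_{2m}(i)\ge\xi_{4m}(i)\ge\cdots$ for the sparse levels, with $\Pr(\xi_s(i)=1)=m/s$.

Define
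$$x_s(i)=o_i+\frac V{m_s}\xi_s(i),\qquad z_s(i)=x_s(i)+\frac Vs\mathbf 1[s\le m].$$
Extend $o,\xi_s,x_s,z_s$ additively to sets. For every $i$, we have $3\ge z_V(i)\ge z_{2V}(i)\ge\dots\ge o_i$. With $\Lambda=4+(L+2)\ln(k+1)$, put
$$U(S)=\min\Big\{3|S|,\ \min_s\big[\Lambda V\log_2(2s/V)+z_s(S)\big]\Big\}.\tag{10}$$

This function is monotone and vanishes at $\emptyset$. It is also submodular. Indeed, suppose the minima at $S$ and $S'$ are attained by the affine functions $f$ and $f'$. Their coefficient vectors are ordered, so we may assume that $f$ has the larger one. Then
$$f(S)+f'(S')\ge f(S\cap S')+f'(S\cup S')\ge U(S\cap S')+U(S\cup S').$$
Since $U(S)\ge o(S)$, and $o(D)$ has mean $k$ and variance at most $k$,
$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\min\{o(D),k\}\ge k/2.\tag{11}$$

**A restricted oracle.** Say that a call $S$ *measures* the levels $s<2|S|$. The restricted oracle evaluates (10) using only those levels. Let $\hat S$ be the algorithm's output under this oracle.

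**Proposition 6.** *Under the true oracle, the expected utility of the output is at most $\mathbb E\,o(\hat S)+O(ak\log^3k)$.*

*Proof.* In the restricted run, pair each call with its highest measured level, if it has one. Pair $\hat S$ with the top level. Every pair $(S,s)$ has $|S|\le2s$. We claim that, with probability at least $1-1/k$, all pairs satisfy
$$z_s(S)-o(S)\le\Lambda V.\tag{12}$$

At dense levels the left side is at most $4V$. If sparse levels exist, at most $T(m)\le m$ calls measure them. Condition on $o$ and the dense bits. The run is then determined by at most $Lm$ integers in $[0,k]$. Over all possible runs, at most $(m+1)(k+1)^{Lm}$ pairs involve a sparse level.

For each such pair, $\xi_s(S)$ is binomial with mean at most $2m$. The exponential Markov inequality gives $\Pr(\xi_s(S)>\Lambda m)\le e^{(4-\Lambda)m}$. A union bound proves the claim.

Under (12), no higher level lowers the minimum in (10), because its constant term is larger by at least $\Lambda V$. A call that measures no level has $3|S|\le\Lambda V$, so it is also answered correctly. The two runs therefore coincide, and $U(\hat S)\le o(\hat S)+(L+1)\Lambda V$. The failure event contributes at most $3k\cdot(1/k)=3\le3ak$. □

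### C. The Information Bound

**Proposition 7.** $\mathbb E\,o(\hat S)=O(ak\log^3k)$.

The proof adapts the Hellinger method of Bar-Yossef et al. [11]. We use three standard facts, with information measured in nats:

- $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|^2$.
- Taking marginals cannot increase $\|\sqrt P-\sqrt Q\|$.
- For independent $\xi_i$, we have $\sum_iI(\xi_i;\Pi)\le H(\Pi)$.

*Proof.* Color each example red or blue, independently and uniformly. For each call $S$ and measured level $s$, let the transcript $\Pi$ record the red and blue parts of $x_s(S)$ separately. The totals determine the restricted run.

*Shifting one example.* Fix $i$. Let $W$ consist of the colors and the bits $o_j$ of all other examples. For vectors $u,v$ in the lattice $\prod_s(V/m_s)\mathbb Z$, consider the following experiment. Whenever $i$ is in a call, it contributes $u_s$ to the red sum and $v_s$ to the blue sum at level $s$. All other examples keep their distribution. Let the unit vector $\psi(u,v)$ be the square root of the resulting law of $(W,\Pi)$.

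This family has two properties.

1. A transcript fixes the calls, and the red and blue examples are independent given $W$. So each coordinate of $\psi(u,v)$ is a nonnegative function of $u$ times a nonnegative function of $v$.
2. Consider moving $d_s$ from the blue sum to the red sum in every level-$s$ measurement containing $i$. This preserves the totals and permutes the transcripts. It defines isometries $R_d$ with $R_{d+d'}=R_dR_{d'}$ and $R_d\psi(u,v)=\psi(u+d,v-d)$.

Define
$$N_y(d)=\|R_d\psi(y,0)-\psi(y,0)\|,$$
$$\Delta(y,y')=\|\psi(y,0)-\psi(y',0)\|+\|\psi(0,y)-\psi(0,y')\|.$$
Then $N_y$ is symmetric and subadditive, and $\Delta$ obeys the triangle inequality. We claim that
$$N_y(y'-y)\le\Delta(y,y'),\qquad\|\psi(y+d,0)-\psi(y,0)\|^2\le2N_y(d)^2.\tag{13}$$
The first inequality follows from the identity
$$R_{y'-y}\psi(y,0)-\psi(y',0)=R_{y'}\big(\psi(0,y)-\psi(0,y')\big).$$
For the second, apply the AM–GM inequality to the blue factors in Property 1:
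$$\langle\psi(y,0),\psi(y+d,-d)\rangle\le\tfrac12\langle\psi(y,0),\psi(y+d,0)\rangle+\tfrac12\langle\psi(y,-d),\psi(y+d,-d)\rangle .$$
Bounding the last inner product by $1$ proves the claim.

Now let $y=((V/m_s)\xi_s(i))_s$ be the random interference vector of $i$. Making $i$ valuable adds the all-ones vector $\mathbf 1$ to it. Our goal is
$$\sum_i\mathbb E\,N_y(\mathbf 1)^2=O(an\log^3k).\tag{14}$$

*One step at one level.* For a dense level $s$, let $\Delta_s$ be the distance $\Delta$ between the two vectors obtained from $y$ by setting bit $s$ to $0$ and to $1$. For a sparse level, do the same after setting all lower sparse bits to $1$ and all higher ones to $0$.

Condition on all colors, all $o_j$, and all bits at levels other than $s$. The bits $\xi_s(j)$ remain independent. At most $2\ell_s/s$ calls measure level $s$, and each reveals two integers in $[0,k]$. Everything else in the transcript is determined by these integers. Thus the conditional mutual informations $I_j$ between $\xi_s(j)$ and $\Pi$ satisfy
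$$\sum_jI_j\le(4\ell_s/s)\ln(k+1).$$

With probability at least $m_s/s$, the conditioning leaves $\xi_s(i)$ undetermined. It then equals $1$ with probability $1/2$ or $1/3$. If $P_0,P_1$ are the two conditional laws of $\Pi$, the first standard fact shows that the mutual information is at least $\frac16\|\sqrt{P_0}-\sqrt{P_1}\|^2$.

Restrict further to $o_i=0$, which has probability at least $1/2$. Average over the color of $i$, and marginalize over the interference bits of the other examples. For sparse $s$, the quantity $\Delta_s$ depends only on the dense bits of $i$, so it is independent of whether $\xi_s(i)$ is undetermined. We obtain $I_i\ge\frac{m_s}{48s}\mathbb E\Delta_s^2$. Therefore
$$\sum_i\mathbb E\Delta_s^2\le192\,\ell_s\ln(k+1)/m_s.\tag{15}$$

*Combining the levels.* Write $\mathbf 1=d'+d''$, where $d'$ is the indicator of the levels with $m_s\le V^2$. Each $m_s/V$ is an integer, and the sparse levels either all belong to $d'$ or all belong to $d''$.

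By (13), a step of size $V/s$ at a dense level has $N_y$ at most $\Delta_s$. The sparse states form a path from all zeros to all ones, and $y$ lies on this path. Applying (13) from $y$ to both ends shows that a simultaneous step of size $V/m$ at all sparse levels has $N_y$ at most $\sum_{s>m}\Delta_s$. Subadditivity gives
$$N_y(d')\le\sum_{s:\,m_s\le V^2}\frac{m_s}V\Delta_s .$$
At these levels $\ell_sm_s/V^2=8an$. By (15) and Cauchy–Schwarz,
$$\sum_i\mathbb EN_y(d')^2=O(L^2an\log k).$$

If $d''\ne0$, let $s$ be its lowest level, so that $\ell_s=8an$. The map $R_{d''}$ fixes every transcript in which no call measuring $s$ contains $i$. Hence $\mathbb EN_y(d'')^2$ is at most twice the probability that such a call contains $i$, given $o_i=0$. Summing over $i$ gives at most $4\ell_s=32an$. This proves (14).

*The output.* By the triangle inequality on the event $\{i\in\hat S\}$ and by (13),
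$$\Pr(i\in\hat S\mid o_i=1)\le2\Pr(i\in\hat S\mid o_i=0)+4\,\mathbb EN_y(\mathbf 1)^2 .$$
Sum over $i$ and multiply by $k/n$. The result is
$$\mathbb E\,o(\hat S)\le4k^2/n+O(ak\log^3k)=O(ak\log^3k).\qquad\square$$

Propositions 6 and 7, together with (11), give $\alpha^*=O(a\log^3k)$. This completes the proof of Theorem 1. □

## V. Related Work

We discuss three areas.

**Example selection and Shapley values.** The token-budget problem, and the use of one prompt to score all candidates, come from Liang et al. [1]. The limits of top-$k$ valuation are studied in [2]–[4]. Purohit et al. [12] reduce the number of LLM calls under a linear surrogate model. Our bounds concern the utility of the selected set and apply to all adaptive selection methods.

**Submodular query complexity.** Constant ratios with linearly many calls appear in [5], [6], [13], [14]. Kuhnle [13] also trades approximation quality for fewer calls by grouping elements. The closest lower bound is that of Peng and Rubinstein [7], who strengthen the $\Omega(n/k)$ bounds of [13], [14] to $\tilde\Omega(n)$ through communication complexity. They allow calls of any size and charge all calls equally. Their bound holds even for additive utilities, which can be optimized with $n$ tokens by calling singletons. A bound of order $nk$ therefore needs utilities that resist short prompts, and construction (10) supplies them.

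**Techniques.** The algorithm draws on several earlier ideas:

- Proposition 1(b) is an analogue of the random-superset lemma of [15], and Proposition 2(b) uses thresholding as in [16].
- Detecting large contributions within random groups is the idea of Count-Sketch [17].
- Feldman and Vondrák [18] show that conditioning on a few elements makes a submodular function concentrate. Proposition 4 finds a suitable conditioning set with only logarithmically many calls per pivot.
- Sampling marginals by bisection is used for submodular minimization in [19].

In the lower bound, the second inequality in (13) is a form of the Z-lemma of [11]. Price and Woodruff [20] apply related communication bounds to sparse recovery. Our argument adds a separate source of interference at each prompt length, and charges each source only for the calls that measure it.

## VI. Conclusion

For nonnegative utilities that are submodular up to a constant factor, we determined the best selection ratio under a token budget, up to polylogarithmic factors in $k$. One formula covers all convex nondecreasing prices and prefix caching. The ratio is attained by scoring candidates against a shared anchor of pivotal examples.

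The guarantees are worst-case and in expectation. They assume exact, order-independent utilities and examples of equal length, and we have not tested whether particular LLMs satisfy Definition 1. The logarithmic gap, the best dependence on $\gamma$, and non-convex prices remain open.
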